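# The exact price of adaptivity in Johnson-Lindenstrauss covariance factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2024a) used the Johnson-Lindenstrauss (JL) lemma to approximate a $d$-dimensional posterior covariance by a random factor with $M$ columns, where $M$ does not depend on the number $T$ of observations. That argument needs features independent of the random vectors. We determine how much of the guarantee survives when each feature may depend on the earlier random vectors. For fixed $d$ and $M$ proportional to $\log T$, the worst-case Kullback-Leibler (KL) error of the spherical construction is
$$\Big\lfloor \frac{d^2}{4}\Big\rfloor\frac{\log T}{2M}+o(1),$$
and no data-independent construction does better, whatever the dependence among its entries. A single explicit inequality describes how far several eigenvalues can be overestimated, or underestimated, at once. As an application, we find the dimension needed for a $(1\pm\varepsilon)$-factorization, with its exact leading constant.

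**Keywords:** Johnson-Lindenstrauss, Adaptive data, Matrix factorization, Uncertainty estimation, Lower bounds

## 1 Introduction

Random projection offers a cheap way to represent uncertainty on a data stream. Hypermodels (Dwaracherla et al., 2020) and epistemic neural networks (Osband et al., 2023) attach a random vector $z_t\in\mathbb R^M$ to each feature $x_t\in\mathbb R^d$. Consider the linear model with identity prior and unit noise, and encode the prior by $d$ initial features $x_{i-d}=e_i$, $1\le i\le d$. Put
$$V_t=\sum_{s=1-d}^t x_sx_s^\top,\qquad S_t=\sum_{s=1-d}^t x_sz_s^\top,\qquad G_t=V_t^{-1/2}S_tS_t^\top V_t^{-1/2}.\tag{1}$$
The posterior covariance is $\Sigma_t=V_t^{-1}$, and the maintained factor is $A_t=\Sigma_tS_t$. The aim is
$$(1-\varepsilon)\Sigma_t\preceq A_tA_t^\top\preceq(1+\varepsilon)\Sigma_t,\qquad\text{that is,}\qquad\|G_t-I\|\le\varepsilon.\tag{2}$$

**Lemma 1 (Li, 2024a).** *Let the $z_t$ be independent, uniform on $\mathbb S^{M-1}$, and independent of the features. Then $M=O(\varepsilon^{-2}(d+\log(1/\delta)))$ suffices for (2) to hold at time $T$ with probability at least $1-\delta$.*

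In reinforcement learning, which motivates Lemma 1, the agent uses $A_{t-1}$ to choose $x_t$, so independence fails. Later analyses allow this dependence and pay a factor $\log T$ (Janz et al., 2024; Li, 2024b). For $\varepsilon=1/2$, the sufficient dimension of Li et al. (2025) has leading term $(160d+320)\log T$. For the regret of ensemble sampling, Janz et al. (2026) show that order $d\log T$ members suffice and more than $d/2$ are needed. Hwang and Oh (2026) reduce the size by redrawing the ensemble, which departs from (1).

The closest lower bounds concern self-normalized vector martingales. Lattimore (2023) and Chen et al. (2026) make these large by playing features orthogonal to the current least-squares estimate. Applied to one column of $S_t$, this idea gives a lower bound of order $d\log T/M$ on $\|G_t\|$. It does not address underestimation or the other eigenvalues. Nelson and Nguyen (2014) treat non-adaptive data. The attacks of Hardt and Woodruff (2013), Ben-Eliezer et al. (2020) and Cohen and Stemmer (2026) revisit columns of the sketch, whereas in (1) each feature is fixed for good before its column is seen.

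> **Challenge:** Determine which spectra of $G_t$ adaptive features can produce, and whether any construction resists them better than the spherical one.

| | Adaptive features | Upper bound | Lower bound | Exact constants | All eigenvalues, KL |
|---|:-:|:-:|:-:|:-:|:-:|
| Li (2024a) | | ✓ | | | |
| Nelson and Nguyen (2014) | | | ✓ | | |
| Janz et al. (2024); Li et al. (2025) | ✓ | ✓ | | | |
| Lattimore (2023), on one column | ✓ | | ✓ | | |
| **This work** | ✓ | ✓ | ✓ | ✓ | ✓ |

*Table 1: Results on the distortion matrix $G_t$.*

Our contributions are as follows.

- *Analysis of the distortion.* Proposition 7 characterizes the attainable overestimation and underestimation profiles. Proposition 9 gives the exact KL error and proves that the spherical construction is optimal for it.
- *Technical tools.* Theorem 5 bounds each eigenvalue of $G_t$ through the spectrum of $V_t$. Theorem 6 constructs features that meet these bounds simultaneously. Theorem 8 transfers that construction to an arbitrary sequence of vectors $z_t$.
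- *Applications.* Proposition 10 gives the least dimension for (2). At $\varepsilon=1/2$ it is about $10.58(d-1)\log T$ for the spherical construction and $6.74(d-1)\log T$ for the best construction.

**Notations.** The dimension $d\ge2$ is fixed, and limits are as $T\to\infty$ unless stated otherwise. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The $k$-th largest and $k$-th smallest eigenvalues of $G$ are $\mu_k^+(G)$ and $\mu_k^-(G)$. Constants $c,C>0$ do not depend on $M$ or $T$. Set $\varphi(g)=g-1-\log g$ and
$$\mathrm{KL}_t=\mathrm{KL}\big(N(0,A_tA_t^\top)\,\|\,N(0,\Sigma_t)\big)=\tfrac12\sum_{k=1}^d\varphi(\mu_k^+(G_t)).$$

## 2 Exact distortion under adaptive features

**Definition 2 (Constructions).** A *sketch* is a sequence $(z_t)_{1-d\le t\le T}$ in $\mathbb R^M$ with any joint law. The *spherical* and *Gaussian* constructions have independent terms with laws $\mathcal U(\mathbb S^{M-1})$ and $N(0,I/M)$.

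**Definition 3 (Adversary).** An *adversary* chooses each $x_t$, $t\ge1$, with $|x_t|\le1$. It may use $(z_s)_{s<t}$ and private randomness independent of the sketch.

An adversary can freeze $G_t$ by playing zeros. Any distortion it reaches can therefore be kept until time $T$.

**Definition 4 (Profile and cost).** Let $1\le p\le d$. An *upper profile* is a list $g_1\ge\dots\ge g_p>1$, and $G$ *attains* it if $\mu_k^+(G)\ge g_k$ for all $k\le p$. A *lower profile* is a list $0<g_1\le\dots\le g_p<1$, and $G$ attains it if $\mu_k^-(G)\le g_k$ for all $k\le p$. With $g_{p+1}=1$, the *cost* is
$$J(g)=\sum_{k=1}^p\frac{\varphi(g_k)-\varphi(g_{k+1})}{d-k},$$
which is infinite when $p=d$.

We first state the two tools. For the eigenvalues $\lambda_1\le\dots\le\lambda_d$ of $V_t$, define
$$\Lambda_k=\sum_{j>k}\log\frac{\lambda_j}{\lambda_k}=\sum_{i=k}^{d-1}(d-i)\log\frac{\lambda_{i+1}}{\lambda_i}.\tag{3}$$
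Note that $1\le\lambda_1\le\lambda_d\le1+T$.

> **Theorem 5 (Spectral self-normalized inequality).** Use the spherical or Gaussian construction, with $\limsup(\log T)/M\le\theta<\infty$, and fix $\alpha>0$. With probability $1-o(1)$, uniformly over adversaries, the following hold for all $0\le t\le T$ and all $k$:
> $$\varphi\big(\mu_k^+(G_t)\vee1\big)\le\frac{\Lambda_k}M+\alpha,\qquad\varphi\big(\mu_k^-(G_t)\wedge1\big)\le\frac{\Lambda_k}M+\alpha,\qquad2\,\mathrm{KL}_t\le\frac1M\sum_{k}\Lambda_k+\alpha.$$

> **Theorem 6 (Steering several eigenvalues).** Fix a profile $g$ of length $p<d$ and $\eta\in(0,1)$. Let $\zeta_{1-d},\zeta_{2-d},\dots$ be independent vectors in $\mathbb R^M$ with
> $$\mathbb E\zeta_j=0,\qquad\mathbb E\zeta_j\zeta_j^\top=I/M,\qquad\mathbb E\langle y,\zeta_j\rangle^4\le3|y|^4/M^2\quad\text{for all }y.\tag{4}$$
> Put $n=\lfloor M\varphi(g_1)/\eta\rfloor$. There are features $\xi_1,\dots,\xi_n$, with $\xi_j$ a function of $(\zeta_l)_{l<j}$, such that the matrices (1) of the stream $(\xi_j,\zeta_j)$ satisfy:
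>
> (a) $\xi_j^\top V_j^{-1}\xi_j=\eta$ and $|\xi_j|^2\le C\exp\big(MJ(g)/(1-\eta)\big)$ for $1\le j\le n$;
>
> (b) for some $U\in\mathbb R^{d\times p}$ depending on the $\zeta_j$, we have $U^\top V_nU\to I_p$ and $U^\top S_nS_n^\top U\to\operatorname{diag}(g)$ in probability as $M\to\infty$.

**Remark.** Theorem 5 is proved in Section 3 by the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011). The quantity $\Lambda_1$ also occurs in the vector bounds of Janz (2026). Theorem 6 is proved in Section 4. It borrows the orthogonal features of Lattimore (2023), and adds a matrix feedback rule that moves several eigenvalues at the optimal rate.

> **Proposition 7 (Attainable spectra).** Use the spherical or Gaussian construction, with $(\log T)/M\to\theta\in(0,\infty)$, and fix a profile $g$.
>
> 1. If $J(g)<\theta$, some adversary makes $G_T$ attain $g$ with probability $1-o(1)$.
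> 2. If $J(g)>\theta$, the probability that some $G_t$ attains $g$ is $o(1)$, uniformly over adversaries.

**Proof.** For part 1, let $g'=1+(1+\alpha)(g-1)$. Take $\alpha$ and $\eta$ so small that $g'$ is a profile and $J(g')/(1-\eta)<\theta$. The features of Theorem 6 for $g'$ then satisfy $|\xi_j|^2\le T^{1-\gamma}$ for some $\gamma>0$ and all large $T$.

Let $b=\lfloor T/n\rfloor$, and play $\xi_j/\sqrt b$ for $b$ consecutive rounds. This is allowed because $n=O(\log T)$. The block adds $\xi_j\xi_j^\top$ to $V$ and $\xi_j\zeta_j^\top$ to $S$, where $\zeta_j=b^{-1/2}\sum z_t$, summed over the block. Both constructions satisfy (4), and so do their normalized sums. By (b), the compression of $G_T$ to the range of $V_T^{1/2}U$ has eigenvalues $g'_k+o_P(1)$. Interlacing shows that $G_T$ attains $g$ with probability $1-o(1)$.

For part 2, work on the event of Theorem 5. If $G_t$ attains $g$, then $\varphi(g_k)\le\Lambda_k/M+\alpha$ for $k\le p$. When $p=d$ this is impossible for small $\alpha$, since $\Lambda_d=0$. When $p<d$, write $J(g)=\sum_{k\le p}c_k\varphi(g_k)$, where
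$$c_1=\frac1{d-1},\qquad c_k=\frac1{d-k}-\frac1{d-k+1}\quad(2\le k<d).$$
These weights are positive and sum to one. By (3),
$$J(g)\le\frac1M\sum_{k<d}c_k\Lambda_k+\alpha=\frac{\log(\lambda_d/\lambda_1)}M+\alpha\le\theta+\alpha+o(1).$$
This is false for small $\alpha$. ∎

**Remark.** Since $\varphi(e^{-s})<s$ for $s>0$, an adversary can shrink the reported variance to at most $e^{-(d-k)\theta}$ times the true one on a whole $k$-dimensional subspace, for any chosen $k<d$.

### 2.1 General sketches without independence

A sketch could try to escape by changing its scale or covariance over time. The next theorem, proved in Appendix A, handles every such attempt.

> **Theorem 8 (One adversary for all sketches).** Fix $\theta,\sigma,L>0$, an upper profile $g^+$ and a lower profile $g^-$, both of cost less than $\theta$. Suppose $\liminf(\log T)/M\ge\theta$. There is an adversary with the following property, uniformly over sketches. It records the average $\hat\sigma$ of $|z_t|^2$ over an interval of length $T^{1-o(1)}$, chosen independently of the sketch. With probability $1-o(1)$, at least one of these holds:
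>
> - $\max_t\|G_t\|>L$;
> - $\hat\sigma\ge\sigma$ and $G_T/\sigma$ attains $g^+$;
> - $\hat\sigma<\sigma$ and $G_T/\sigma$ attains $g^-$.

> **Proposition 9 (Exact KL error).** Let $(\log T)/M\to\theta\in(0,\infty)$, and fix $\alpha>0$.
>
> 1. For the spherical and Gaussian constructions and every adversary, $\max_t\mathrm{KL}_t\le\lfloor d^2/4\rfloor\theta/2+\alpha$ with probability $1-o(1)$.
> 2. There is an adversary that forces $\mathrm{KL}_T\ge\lfloor d^2/4\rfloor\theta/2-\alpha$ with probability $1-o(1)$ against every sketch.

**Proof.** By (3),
$$\sum_k\Lambda_k=\sum_{i<d}i(d-i)\log\frac{\lambda_{i+1}}{\lambda_i}\le\lfloor d^2/4\rfloor\log(1+T),$$
so Theorem 5 gives part 1.

For part 2, take $p=\lfloor d/2\rfloor$ and $0<\theta'<\theta$. Let $g^\pm$ be the constant profiles of length $p$ with $\varphi(g_k^\pm)=(d-p)\theta'$. Both have cost $\theta'$. Apply Theorem 8 with $\sigma=1$ and with $L>1$ such that $\varphi(L)>d^2\theta$. Each alternative gives $2\max_t\mathrm{KL}_t\ge p(d-p)\theta'=\lfloor d^2/4\rfloor\theta'$. Freeze the stream once this level is reached, and take $\theta'$ close to $\theta$. ∎

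**Remark.** For non-adaptive features and the Gaussian construction, $MG_T$ is Wishart and $\mathbb E\,\mathrm{KL}_T\sim d(d+1)/(4M)$. Adaptivity thus multiplies the error by a factor of order $\log T$.

## 3 Proof of the spectral inequality in Theorem 5

Assume $\alpha\le1$. Fix $L\ge d$ with $\min\{\varphi(L),\varphi(1/L)\}>d\theta+1$. For large $T$ we have $\Lambda_1/M\le d\theta$.

**Step 1: a Gaussian supermartingale.** Start from $V_{-d}=0$ and $S_{-d}=0$. For a fixed symmetric matrix $\Theta$, let $B_t=I+V_t^{1/2}\Theta V_t^{1/2}$. Since $V_{t-1}^{1/2}=QV_t^{1/2}$ for a contraction $Q$, the condition $B_t\succ0$ implies $B_{t-1}\succ0$. While $B_t\succ0$, define the predictable quantities
$$K_t=(I+\Theta V_t)^{-1}\Theta,\qquad\kappa_t=x_t^\top K_tx_t,\qquad h_t=S_{t-1}^\top K_tx_t.$$
The matrix $K_t$ is symmetric. The determinant lemma and the Sherman-Morrison formula give
$$1-\kappa_t=\frac{\det B_{t-1}}{\det B_t}>0,\qquad K_{t-1}-K_t=\frac{K_tx_tx_t^\top K_t}{1-\kappa_t}.\tag{5}$$
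Also,
$$\operatorname{tr}(K_tS_tS_t^\top)=\operatorname{tr}(K_tS_{t-1}S_{t-1}^\top)+2\langle h_t,z_t\rangle+\kappa_t|z_t|^2.$$
For $z\sim N(0,I/M)$ and $\kappa<1$,
$$\mathbb E\,e^{M\langle h,z\rangle+M\kappa|z|^2/2}=(1-\kappa)^{-M/2}\exp\frac{M|h|^2}{2(1-\kappa)}.\tag{6}$$
Hence, for the Gaussian construction,
$$\mathcal M_t(\Theta)=\mathbf 1\{B_t\succ0\}\exp\Big(\frac M2\big[\operatorname{tr}(K_tS_tS_t^\top)-\log\det B_t\big]\Big)$$
is a supermartingale starting at one. For $t\ge0$ we have $V_t^{1/2}K_tV_t^{1/2}=I-B_t^{-1}$. The bracket therefore equals $f(B_t,G_t)$, where
$$f(B,G)=\operatorname{tr}\big((I-B^{-1})G\big)-\log\det B.$$

**Step 2: correction for the sphere.** Let $z$ be uniform on the sphere, and put $\psi(r)=\log\mathbb Ee^{rM\langle h,z\rangle}$. This function is even and convex. Sub-Gaussianity of $z$ gives $0\le\psi(r)\le r^2M|h|^2/2$, so $0\le\psi'(1)\le\psi(2)\le2M|h|^2$.

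An $N(0,I/M)$ vector has the form $rz$ with $r$ independent of $z$. Here $\mathbb Er^2=1$ and $\mathbb Er\ge1-\operatorname{Var}(r^2)/2=1-1/M$. By Jensen's inequality and convexity, the logarithm of (6) is at least
$$\mathbb E\psi(r)+M\kappa/2\ge\psi(1)+M\kappa/2-2|h|^2.$$
So the spherical expectation is at most $e^{2|h|^2}$ times (6). For the spherical construction we multiply $\mathcal M_t$ by $\exp(-2\sum_{s\le t}|h_s|^2)$, and it is again a supermartingale.

This correction is bounded. Suppose $B_t\succ0$ and $\|G_s\|\le L$ for $0\le s<t$. Then $S_sS_s^\top\preceq LV_t$ for all $s<t$; for $s<0$ this follows from $\|S_s\|^2\le d$. By (5), $K_s$ decreases with $s$, so $\kappa_s\ge x_s^\top K_tx_s\ge-\|B_t^{-1}\|$. Telescoping gives
$$\sum_{s\le t}|h_s|^2\le L\sum_{s\le t}(1-\kappa_s)\operatorname{tr}\big(V_t(K_{s-1}-K_s)\big)\le L(1+\|B_t^{-1}\|)\operatorname{tr}(B_t+B_t^{-1}-2I).$$

We will use a bounded number of probability measures $\pi$ on $\Theta$. By Ville's inequality, with probability $1-O(1/\log T)$, each satisfies $\int\mathcal M_t\,d\pi\le\log T$ for all $t$. Work on this event.

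Suppose that $\|G_s\|\le L$ for $0\le s<t$. Let $\mathcal A$ be any set of matrices $\Theta$ on which $B_t$ stays in a fixed compact set of positive definite matrices. Then
$$M\inf_{\mathcal A}f(B_t,G_t)\le2\log\frac1{\pi(\mathcal A)}+2\log\log T+C.\tag{7}$$

**Step 3: rank-one mixtures.** Use one measure for each nonzero coordinate subspace $F$ and each sign. Under it, $\Theta=\pm uu^\top$, where $u\in F$ has uniform direction and $\log|u|$ is uniform on $[-\log T,\log T]$. If $\dim F=m$, the density of $u$ is $c|u|^{-m}/\log T$.

Given $t$ and $k$, put $m=d-k+1$. The principal $m\times m$ minors of $V_t$ sum to at least $\lambda_k\cdots\lambda_d$. So some principal submatrix $V_F$ has determinant at least $2^{-d}\lambda_k\cdots\lambda_d$. Interlacing then gives
$$\lambda_{\min}(V_F)\ge2^{-d}\lambda_k,\qquad\det V_F\le\lambda_k\cdots\lambda_d.\tag{8}$$

Suppose $\|G_s\|\le L$ for $0\le s<t$, and $\mu_k^+(G_t)\ge g$ for some $g\in(1,L]$. We show that $\varphi(g)\le\Lambda_k/M+\alpha$. We may assume $\varphi(g)>\alpha$, so that $g$ is bounded away from one.

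By the Courant-Fischer theorem, the compression of $G_t$ to $V_t^{1/2}F$ has a unit eigenvector $e$ with eigenvalue at least $g$. For $\Theta=uu^\top$ and $y=V_t^{1/2}u$,
$$f(B_t,G_t)=\frac{y^\top G_ty}{1+|y|^2}-\log(1+|y|^2),\qquad y^\top G_ty\ge g\langle y,e\rangle^2.$$
At $y=\sqrt{g-1}\,e$ the resulting lower bound is $\varphi(g)$. By uniform continuity, $f\ge\varphi(g)-\alpha/2$ on a ball in $V_t^{1/2}F$ of small fixed radius around this point.

The corresponding vectors $u$ fill a volume $c(\det V_F)^{-1/2}$ and satisfy $cT^{-1/2}\le|u|\le C\lambda_{\min}(V_F)^{-1/2}$. By (8), their probability is at least $ce^{-\Lambda_k/2}/\log T$. Now (7) proves the claim, because $\log\log T=o(M)$.

Taking $k=1$ and $g=L$ shows, by induction on $t$, that $\|G_t\|<L$ for all $t$. The first inequality of the theorem follows.

Next suppose $\mu_k^-(G_t)\le g$ with $g\in[1/L,1)$ and $\varphi(g)>\alpha$. Use $\Theta=-uu^\top$ and a unit eigenvector $e$ of the compression with eigenvalue at most $g$. For $|y|<1$,
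$$f(B_t,G_t)=-\frac{y^\top G_ty}{1-|y|^2}-\log(1-|y|^2).$$
This is at least $\varphi(g)$ at $y=\sqrt{1-g}\,e$. It is uniformly continuous nearby, because $\|G_t\|\le L$. The same volume estimate gives $\varphi(g)\le\Lambda_k/M+\alpha$. Taking $k=1$ and $g=1/L$ shows $G_t\succ I/L$, and the second inequality follows.

**Step 4: a full-rank mixture.** Let $\Theta$ have Haar eigenvectors and independent eigenvalues $\vartheta_i$, with uniform signs and with $\log|\vartheta_i|$ uniform on $[-2\log T,\log T]$. By Weyl's integration formula, its Lebesgue density on its support is
$$c(\log T)^{-d}\Big(\prod_i|\vartheta_i|\prod_{i<j}|\vartheta_i-\vartheta_j|\Big)^{-1}.$$

We have $f(G_t,G_t)=2\,\mathrm{KL}_t$ and $I/L\preceq G_t\preceq LI$. So there is a fixed $\beta>0$ such that $\|B-G_t\|\le3\beta$ implies $B\succeq I/(2L)$ and $f(B,G_t)\ge2\,\mathrm{KL}_t-\alpha/2$. Move each eigenvalue of $G_t$ by at most $2\beta$ to obtain a matrix $B_*$ whose eigenvalues are at distance at least $2\beta$ from one. Let
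$$\mathcal A=\{V_t^{-1/2}(B-I)V_t^{-1/2}:B=B^\top,\ \|B-B_*\|\le\beta\}.$$
This set has volume $c(\det V_t)^{-(d+1)/2}$. On it $\beta/(1+T)\le|\vartheta_i|\le C$, so it lies in the support.

Order the eigenvalues so that $|\vartheta_1|\ge\dots\ge|\vartheta_d|$. Products of leading singular values are submultiplicative, so $\prod_{i\le k}|\vartheta_i|\le C\prod_{i\le k}\lambda_i^{-1}$ on $\mathcal A$. Therefore
$$\prod_i|\vartheta_i|\prod_{i<j}|\vartheta_i-\vartheta_j|\le C\prod_{k=1}^d\prod_{i\le k}|\vartheta_i|\le C\prod_i\lambda_i^{-(d-i+1)}.$$
It follows that
$$\pi(\mathcal A)\ge c(\log T)^{-d}\prod_i\lambda_i^{(d+1)/2-i}=c(\log T)^{-d}\exp\Big(-\frac12\sum_k\Lambda_k\Big).$$
Inserting this in (7) gives the third inequality. ∎

## 4 Proof of the steering result in Theorem 6

In this section limits are as $M\to\infty$.

**Step 1: the schedule.** Put $\Delta_i=g_i-1$ and $n_i=\lfloor M\varphi(g_i)/\eta\rfloor$. For $i\le p$ and $0\le j\le n$, define $a_{ij}\in[0,1]$ by
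$$\varphi(1+\Delta_ia_{ij})=(j-n+n_i)_+\,\eta/M.$$
Thus index $i$ is active during the last $n_i$ steps, and $a_{in}\to1$. Define the $p\times p$ matrices
$$\bar N_j=\operatorname{diag}(a_{ij}),\qquad\bar X_j=\operatorname{diag}(a_{ij}+\Delta_ia_{ij}^2),\qquad D_j=\operatorname{diag}\big(\operatorname{sign}(\Delta_i)\sqrt{a_{ij}-a_{i,j-1}}\big).$$
The inverse of $a\mapsto\varphi(1+\Delta_ia)$, $a\in[0,1]$, is uniformly continuous. Hence
$$\sum_j\|D_j\|^2\le p,\qquad\max_j\|D_j\|\to0.\tag{9}$$

**Step 2: the features.** We maintain $U_j\in\mathbb R^{d\times p}$, starting from $U_0=0$, and write
$$N_j=U_j^\top V_jU_j,\qquad R_j=U_j^\top S_j,\qquad X_j=R_jR_j^\top.$$
Column $i$ of $U_j$ will vanish whenever $a_{ij}=0$. Let $k_j=\#\{i:a_{ij}>0\}$.

The kernel of $U_{j-1}^\top$ has dimension at least $d-k_j$. Some vector $x$ in an orthonormal basis of it has $x^\top V_{j-1}x\le\operatorname{tr}V_{j-1}/(d-k_j)$. Let $\xi_j$ be the multiple of $x$ with $\xi_j^\top V_{j-1}^{-1}\xi_j=\eta/(1-\eta)$. Then $\xi_j^\top V_j^{-1}\xi_j=\eta$. Since $x^\top V^{-1}x\ge1/(x^\top Vx)$,
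$$\operatorname{tr}V_j\le\Big(1+\frac{\eta}{(1-\eta)(d-k_j)}\Big)\operatorname{tr}V_{j-1}.$$
Exactly $n_k-n_{k+1}$ steps have $k_j=k$. So $|\xi_j|^2\le\operatorname{tr}V_n\le Ce^{MJ(g)/(1-\eta)}$, which proves (a).

Take a polar decomposition $R_{j-1}=X_{j-1}^{1/2}E_j$, with $E_j\in\mathbb R^{p\times M}$ predictable and $E_jE_j^\top=I_p$. After seeing $\zeta_j$, set
$$\chi_j=\sqrt M\,E_j\zeta_j,\qquad b_j=D_j\chi_j,\qquad U_j=U_{j-1}+\eta^{-1/2}V_j^{-1}\xi_jb_j^\top.$$
Given the past, $\chi_j$ is centered, has identity covariance and has bounded fourth moment.

Let $v_j$ be the unit vector along $V_{j-1}^{-1/2}\xi_j$, and put $y_j=S_{j-1}^\top V_{j-1}^{-1/2}v_j$. From $U_{j-1}^\top\xi_j=0$ and $V_j^{-1}\xi_j=(1-\eta)V_{j-1}^{-1}\xi_j$ we get the exact recursions
$$N_j=N_{j-1}+b_jb_j^\top,\qquad R_j=R_{j-1}+b_jw_j^\top,\qquad w_j=\sqrt{1-\eta}\,y_j+\sqrt\eta\,\zeta_j.\tag{10}$$

**Step 3: the played directions are almost undistorted.** Put $H_j=G_j-I$ and $\rho_j=|H_{j-1}v_j|$. We claim that
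$$\sum_{j\le n}\mathbb E\rho_j^2\le C.\tag{11}$$
Let $P=(I-\eta v_jv_j^\top)^{1/2}$ and $W=V_{j-1}^{-1/2}S_{j-1}$. Since $PV_{j-1}^{-1/2}V_jV_{j-1}^{-1/2}P=I$, the matrix $H_j$ is orthogonally similar to
$$(PW+\sqrt\eta\,v_j\zeta_j^\top)(PW+\sqrt\eta\,v_j\zeta_j^\top)^\top-I=PH_{j-1}P+\Xi,$$
where
$$\Xi=\sqrt\eta\,\big(PW\zeta_jv_j^\top+v_j\zeta_j^\top W^\top P\big)+\eta(|\zeta_j|^2-1)v_jv_j^\top.$$

Averaging (4) over a standard Gaussian $y$ gives $\operatorname{Var}|\zeta_j|^2\le2/M$. So, given the past, $\Xi$ is centered and $\mathbb E\|\Xi\|_F^2\le C(1+\|H_{j-1}\|_F^2)/M$. Moreover,
$$\|PH_{j-1}P\|_F^2\le\|PH_{j-1}\|_F^2=\|H_{j-1}\|_F^2-\eta\rho_j^2.$$
With $f_j=1+\mathbb E\|H_j\|_F^2$, this yields $f_j+\eta\,\mathbb E\rho_j^2\le(1+C/M)f_{j-1}$. As $f_0\le C$ and $n\le CM$, all $f_j$ are bounded. Summing the inequalities gives (11).

Since $U_{j-1}^\top V_{j-1}^{1/2}v_j=0$, we also have
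$$|R_{j-1}y_j|=|U_{j-1}^\top V_{j-1}^{1/2}H_{j-1}v_j|\le\|N_{j-1}\|^{1/2}\rho_j,\qquad\big||y_j|^2-1\big|\le\rho_j.\tag{12}$$

**Step 4: bound the errors.** Write $\operatorname{sym}(Q)=Q+Q^\top$. By (10), the increment of $X_j-N_j$ is
$$\sqrt{\eta/M}\,\operatorname{sym}\big(X_{j-1}^{1/2}\chi_j\chi_j^\top D_j\big)+\sqrt{1-\eta}\,\operatorname{sym}\big(R_{j-1}y_jb_j^\top\big)+(|w_j|^2-1)b_jb_j^\top.\tag{13}$$
The following four sums are $o_P(1)$, uniformly in their upper limit. We use (9), (11) and (12), together with Doob's inequality for the first three.

1. $N_j-\bar N_j=\sum_{l\le j}D_l(\chi_l\chi_l^\top-I)D_l$ is a martingale with second moment at most $C\sum\|D_l\|^4\to0$.
2. $\sqrt{\eta/M}\sum\bar X_{l-1}^{1/2}(\chi_l\chi_l^\top-I)D_l$ is a martingale with second moment $O(1/M)$.
3. $\sum R_{l-1}y_lb_l^\top$, stopped when $\|N_l\|$ first exceeds $2$, is a martingale with second moment at most $C\sum\|D_l\|^2\mathbb E\rho_l^2\to0$. By item 1, it is stopped with probability $o(1)$.
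4. $\sum\big||w_l|^2-1\big||b_l|^2$ has mean at most $C\sum\|D_l\|^2(\mathbb E\rho_l+M^{-1/2})\to0$. This uses Cauchy-Schwarz and $\big||w_l|^2-1\big|\le\rho_l+2|\langle y_l,\zeta_l\rangle|+\big||\zeta_l|^2-1\big|$.

It remains to identify the drift. Fix $i$ and drop it from the notation. At an active step, the mean value theorem gives
$$\frac\eta M=(a_l-a_{l-1})\frac{\Delta^2\tilde a_l}{1+\Delta\tilde a_l}\qquad\text{for some }\tilde a_l\in[a_{l-1},a_l].$$
The $i$-th diagonal entry of $2\sqrt{\eta/M}\,\bar X_{l-1}^{1/2}D_l$ is therefore
$$2\Delta\,(a_l-a_{l-1})\sqrt{\tilde a_l\,a_{l-1}\frac{1+\Delta a_{l-1}}{1+\Delta\tilde a_l}}.$$
The square root equals $a_l+o(1)$, uniformly in $l$. So the sum over $l\le j$ is $\int_0^{a_j}2\Delta a\,da+o(1)=\Delta a_j^2+o(1)$. This matches the $i$-th diagonal entry of $\bar X_j-\bar N_j$.

**Step 5: conclusion.** Let $r_j=\|X_j-\bar X_j\|_F$. Summing (13) and using Step 4, we get, uniformly in $j$,
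$$r_j\le o_P(1)+2\sqrt{\eta/M}\sum_{l\le j}\|D_l\|\,|\chi_l|^2\,\|X_{l-1}^{1/2}-\bar X_{l-1}^{1/2}\|_F.$$
The term $l=1$ vanishes. For $l\ge1$, both $X_l$ and $\bar X_l$ are supported on the active indices. Let $m_l^2$ be the least nonzero diagonal entry of $\bar X_l$.

The difference $Y=X_l^{1/2}-\bar X_l^{1/2}$ solves $X_l^{1/2}Y+Y\bar X_l^{1/2}=X_l-\bar X_l$. Taking the inner product with $Y$ gives $\|Y\|_F\le r_l/m_l$.

Since $\varphi(1+\Delta_ia)\le Ca^2$, an index that has been active for $s$ steps has $a\ge c\sqrt{s/M}$. Hence $\sum_l1/(Mm_l^2)\le C$. By Cauchy-Schwarz and (9), the weights $\omega_l=2\sqrt{\eta/M}\,\|D_l\|/m_{l-1}$, $l\ge2$, have bounded sum. The discrete Gronwall inequality gives
$$\max_jr_j\le o_P(1)\exp\Big(\sum_{l\ge2}\omega_l|\chi_l|^2\Big)=o_P(1).$$
Since $\bar N_n\to I_p$ and $\bar X_n\to\operatorname{diag}(g)$, the matrix $U=U_n$ satisfies (b). ∎

## 5 Application in Uncertainty Estimation

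We return to the factorization goal (2). Fix $\varepsilon,\delta\in(0,1)$. Call a sketch *robust* if, against every adversary, (2) holds for all $0\le t\le T$ with probability at least $1-\delta$. Let
$$\sigma_\varepsilon=\frac{2\varepsilon}{\log\frac{1+\varepsilon}{1-\varepsilon}}\in(1-\varepsilon,1+\varepsilon),\qquad h(\varepsilon)=\varphi\Big(\frac{1+\varepsilon}{\sigma_\varepsilon}\Big)=\varphi\Big(\frac{1-\varepsilon}{\sigma_\varepsilon}\Big).$$

> **Proposition 10.** The least $M$ for which the spherical construction is robust is
> $$(1+o(1))\frac{(d-1)\log T}{\varepsilon-\log(1+\varepsilon)},$$
> and the same holds for the Gaussian construction. The least $M$ for which some sketch is robust is
> $$(1+o(1))\frac{(d-1)\log T}{h(\varepsilon)}.$$
> The latter is achieved asymptotically by the spherical construction with radius $\sqrt{\sigma_\varepsilon}$.

**Proof.** We have $\Lambda_1\le(d-1)\log(1+T)$ and $\varphi(1-\varepsilon)\ge\varphi(1+\varepsilon)=\varepsilon-\log(1+\varepsilon)$. Changing the radius multiplies $G_t$ by $\sigma_\varepsilon$. Both upper bounds thus follow from Theorem 5 with $k=1$.

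For the lower bounds, let $M\le(\log T)/\theta$. We apply Theorem 8 with $L=2$ and profiles of length one.

If $(d-1)\theta>h(\varepsilon)$, take $\sigma=\sigma_\varepsilon$. Choose $g^+>(1+\varepsilon)/\sigma$ and $g^-<(1-\varepsilon)/\sigma$, both of cost below $\theta$. Each alternative violates (2), so no sketch is robust for large $T$.

If $(d-1)\theta>\varphi(1+\varepsilon)$, take $\sigma<1$ close to one. Choose $g^+>(1+\varepsilon)/\sigma$ and any $g^-$, both of cost below $\theta$. For the two unscaled constructions $\hat\sigma\to1$ in probability. So the third alternative has probability $o(1)$, and the other two violate (2). ∎

**Remark.** Li (2024a) proves a smaller JL constant for the spherical construction than for the Gaussian one, and suggests that this may account for its better performance in practice. Against adaptive features, the two constructions agree to first order in each of Propositions 7, 9 and 10.

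## 6 Conclusion

The horizon-free guarantee of Lemma 1 does not extend to adaptive features for any data-independent sketch. The best possible KL error is $\lfloor d^2/4\rfloor\log T/(2M)+o(1)$, and the spherical construction achieves it. The cost $J$ describes its one-sided spectral errors.

These results are asymptotic in $T$ with $d$ fixed. They concern worst-case features and do not give regret lower bounds for a particular bandit algorithm. Proposition 9 bounds the total error when overestimation and underestimation occur together, but we have not characterized all such mixed spectra.

## Appendix A Proof of the transfer to general sketches in Theorem 8

It suffices to treat an arbitrary deterministic sketch for each $T$. Pad its vectors with zeros so that $(\log T)/M\to\theta$. As in Proposition 7, move both profiles slightly away from one and fix a small $\eta$. The features of Theorem 6 then satisfy $|\xi_j|^2\le T^{1-\gamma}$. Let $n^\pm$ be the two numbers of steps, and put $q=1+d+\max n^\pm=O(M)$.

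For an interval $\mathcal I$ of rounds, let $C_{\mathcal I}=|\mathcal I|^{-1}\sum_{t\in\mathcal I}z_tz_t^\top$. We find consecutive intervals on which these matrices nearly agree, and simulate a Gaussian sketch there. Choosing a random scale for this purpose is an idea from selective prediction (Drucker, 2013; Qiao and Valiant, 2019).

**Step 1: a random scale.** Let $K=\lceil\sqrt{\log T}\rceil$, so that $(2q)^K=T^{o(1)}$. Let $\mathcal I_0$ consist of the first $(2q)^K\lfloor T/(2q)^K\rfloor$ rounds. For $l<K$, split $\mathcal I_l$ into $2q$ equal consecutive parts and let $\mathcal I_{l+1}$ be a uniformly chosen part. Then $C_l=C_{\mathcal I_l}$ and $\tau_l=\operatorname{tr}C_l$ are martingales.

Choose $\ell$ uniformly from $\{0,\dots,K-1\}$, independently, and define
$$\ell_*=\min\{l:\tau_l\le16L/\eta\},\qquad\delta_l=\mathbb E\big[\|C_{l+1}^{1/2}-C_l^{1/2}\|_F^2\mid\mathcal I_l\big],$$
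with $\min\emptyset=\infty$. We claim that
$$\tau_\ell\mathbf 1\{\ell_*\le\ell\}=O_P(1),\qquad\delta_\ell\mathbf 1\{\ell_*\le\ell\}=o_P(1).\tag{14}$$
The first statement follows from optional sampling.

For the second, write $C_l=\tau_l\varrho_l$ with $\operatorname{tr}\varrho_l=1$; terms with zero trace contribute no entropy below. Put $\mathcal H_l=-\tau_l\operatorname{tr}(\varrho_l\log\varrho_l)\in[0,\tau_l\log M]$. Positive semidefinite matrices of trace one satisfy
$$\|\varrho'^{1/2}-\varrho^{1/2}\|_F^2\le\operatorname{tr}\varrho'(\log\varrho'-\log\varrho).$$
To see this, expand in the two eigenbases and use $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$. Now decompose
$$C_{l+1}^{1/2}-C_l^{1/2}=\sqrt{\tau_{l+1}}\,(\varrho_{l+1}^{1/2}-\varrho_l^{1/2})+(\sqrt{\tau_{l+1}}-\sqrt{\tau_l})\,\varrho_l^{1/2}.$$
The martingale property gives
$$\delta_l\le2\big(\mathcal H_l-\mathbb E[\mathcal H_{l+1}\mid\mathcal I_l]\big)+4\sqrt{\tau_l}\,\big(\sqrt{\tau_l}-\mathbb E[\sqrt{\tau_{l+1}}\mid\mathcal I_l]\big).$$
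Both differences are nonnegative. Summed over $l\ge\ell_*$, their expectations telescope to at most $C\log M$ and $C$. Since $(\log M)/K\to0$, this proves (14).

**Step 2: the adversary.** Choose an offset uniformly from $\{0,\dots,q-1\}$. Skip that many parts of $\mathcal I_\ell$, and call the next $q$ parts $\mathcal W_{-d},\mathcal W_{1-d},\dots$. Given $\mathcal I_\ell$, each window $\mathcal W_j$ is uniform on half of the parts. With $F_j=C_{\mathcal W_j}^{1/2}$ and $F=C_\ell^{1/2}$, we get
$$\mathbb E\big[\|F_j-F\|_F^2\mid\mathcal I_\ell\big]\le2\delta_\ell.\tag{15}$$

Draw independent standard Gaussians $s_t$ and a Haar orthogonal $M\times M$ matrix $O$. Given the windows, the vectors
$$\hat\zeta_j=|\mathcal W_j|^{-1/2}\sum_{t\in\mathcal W_j}s_tz_t$$
are independent with laws $N(0,F_j^2)$. At the end of $\mathcal W_j$, the adversary computes a standard Gaussian vector $\gamma_j$ with $\hat\zeta_j=F_j\gamma_j$. It does so by applying the pseudo-inverse of $F_j$ and adding fresh Gaussian noise on the kernel.

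Put $\zeta_j=O^\top\gamma_j/\sqrt M$. These vectors are independent $N(0,I/M)$. Moreover, the sequence $(\zeta_j)$, the matrix $O$ and the choice of intervals are mutually independent.

The adversary plays zero outside the windows and on $\mathcal W_{-d}$, and records $\hat\sigma=\|F_{-d}\|_F^2$. It selects $g=g^+$ if $\hat\sigma\ge\sigma$ and $g=g^-$ otherwise. It then runs Theorem 6 on the $\zeta_j$, including the initial features $\xi_{i-d}=e_i$. On $\mathcal W_j$, for $1-d\le j\le n$, it plays
$$x_t=\sqrt{\nu/|\mathcal W_j|}\;s_t\,\xi_j,\qquad\nu=\log T.$$
Afterwards it plays zero. It gives up if a feature would have norm above one. This has probability $o(1)$, since $|\mathcal W_j|\ge T^{1-o(1)}$.

Write $\tilde V_j=\sum_{l\le j}\xi_l\xi_l^\top$, so that $\tilde V_j\succeq I$ for $j\ge0$. By Chebyshev's inequality, the averages of $s_t^2$ over the $q$ windows are simultaneously $1+o_P(1)$. Hence after window $j\ge0$ the actual matrices are
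$$V=(1+o_P(1))\,\nu\tilde V_j,\qquad S=S_0+\sqrt\nu\sum_{l\le j}\xi_l\hat\zeta_l^\top.\tag{16}$$
The first relation holds in the Loewner order, uniformly in $j$.

**Step 3: excluding large covariances.** Let $\mathcal B=\{\max_t\|G_t\|\le L\}$. We show that, for every fixed $c>0$,
$$\mathbb P(\mathcal B,\ \ell_*>\ell)\to0,\qquad\mathbb P(\mathcal B,\ \|F\|>2c)\to0.\tag{17}$$

Apply $S^\top$ to $\tilde V_j^{-1}\xi_j$ before and after window $j\ge1$. On $\mathcal B$, outside an event of probability $o(1)$, (16) bounds both results by $\sqrt{2L\nu\eta}$ in norm. Their difference is $\sqrt\nu\,\eta\,\hat\zeta_j$. Thus $|\hat\zeta_j|^2\le8L/\eta$ for all $1\le j\le\min n^\pm$.

A window with $\|F_j\|_F^2>16L/\eta$ violates this bound with probability at least $1/12$, by the Paley-Zygmund inequality. A window with $\|F_j\|>c$ also violates it with probability bounded away from zero. These events are independent given the windows, and $\min n^\pm\to\infty$. So the probability that $\mathcal B$ occurs while at least half of these windows are of one of the two kinds is $o(1)$.

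For each $j$,
$$\mathbb P\big(\ell_*>\ell,\ \|F_j\|_F^2\le16L/\eta\big)\le2\,\mathbb P(\ell_*=\ell+1)\le2/K.$$
By Markov's inequality, on $\{\ell_*>\ell\}$ at least half of the windows are of the first kind, except with probability $o(1)$. Likewise, by (14) and (15), on $\{\ell_*\le\ell,\ \|F\|>2c\}$ at least half are of the second kind, except with probability $o(1)$. This proves (17).

**Step 4: conclusion.** The $o_P$ and $O_P$ statements below are restricted to $\mathcal B$, but expectations are not conditioned on it. By (14), (15) and (17),
$$\tau_\ell=O_P(1),\qquad\delta_\ell=o_P(1),\qquad\operatorname{tr}C_\ell^2=o_P(1),\qquad\hat\sigma=\tau_\ell+o_P(1).$$

Take $U$ from Theorem 6, and put $c_j=U^\top\xi_j$ and $R=\sum_jc_j\zeta_j^\top$. Then $\sum_jc_jc_j^\top\to I_p$ and $RR^\top=\operatorname{diag}(g)+o_P(1)$. By (16),
$$\frac{U^\top S_T}{\sqrt\nu}=\frac{U^\top S_0}{\sqrt\nu}+\sqrt M\,RO^\top F+Q,\qquad Q=\sqrt M\sum_jc_j\zeta_j^\top O^\top(F_j-F).$$
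The first term is $o_P(1)$, because $\|S_0\|^2\le L$ and $U^\top U\preceq U^\top\tilde V_nU$.

Let $\Gamma$ be the Gram matrix of the $\zeta_j$. There are $O(M)$ of them, so the standard Gaussian norm bound gives $\|\Gamma\|=O_P(1)$. Averaging over $O$,
$$\mathbb E_O\|Q\|_F^2=\sum_{j,l}\Gamma_{jl}\,\langle c_j,c_l\rangle\operatorname{tr}\big((F_j-F)(F_l-F)\big)\le\|\Gamma\|\sum_j|c_j|^2\|F_j-F\|_F^2.$$
The inequality holds because the coefficients of $\Gamma_{jl}$ form a positive semidefinite matrix. For each of the two profiles, the $c_j$ depend only on $(\zeta_j)$, which is independent of the offset. Applying (15) to each profile shows that the last sum is $o_P(1)$. Hence $\|Q\|_F=o_P(1)$.

Finally, for $y$ uniform on $\mathbb S^{M-1}$, the variable $My^\top C_\ell\,y$ has mean $\tau_\ell$ and variance at most $2\operatorname{tr}C_\ell^2$. By polarization, $MRO^\top C_\ell\,OR^\top=\tau_\ell RR^\top+o_P(1)$. Altogether,
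$$\nu^{-1}U^\top V_TU=I_p+o_P(1),\qquad\nu^{-1}U^\top S_TS_T^\top U=\hat\sigma\operatorname{diag}(g)+o_P(1).$$
So a compression of $G_T$ has eigenvalues $\hat\sigma g_k+o_P(1)$. The upper profile was selected exactly when $\hat\sigma\ge\sigma$, and both profiles were moved strictly away from one. Interlacing therefore shows that on $\mathcal B$, except with probability $o(1)$, the matrix $G_T/\sigma$ attains the corresponding original profile. ∎
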